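\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\supp}{supp}

\title{How much mass can one cosine hide?\\
An elementary proof of the scale law for moment tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small, light feature of a distribution is hard to find from moments. The scale law of Kaleche
puts the necessary degree at $N^*\ge\log(1/f)/(2\varepsilon)$ for radius $\varepsilon$ and mass
$f$, and derives this from Chebyshev's extremal theorem. We prove it from a geometric series and
the orthogonality of cosines. We write down a distribution that avoids the feature and can be
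reweighted by a single cosine so that the mass and the moments it loses are exactly those of the
feature. No extremal theorem, maximum principle or duality is used.

The argument covers every dimension and every shape of feature. It gives
$N^*\ge\log(1/f)/\artanh\varepsilon$, which is about twice the original bound for small
$\varepsilon$ and implies it at every $\varepsilon$ for which it is true. Orthogonality also gives
the companion bound $N^*\ge4b-1$ for $b$ concentric spheres, without orthogonal polynomials.
\end{abstract}

\section{Introduction}
A monitor that records moments up to degree $N$ cannot react to a change that preserves them. The
scale law of \citet{kaleche} says how large $N$ has to be when the change consists in placing mass
$f$ in an empty ball of radius $\varepsilon$. Its derivation quotes the solution of an extremal
problem: it finds the polynomial that peaks most strongly inside the ball, and notes that even this
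peak is too low when $N$ is small.

There is no need to find the best test. Two distributions with equal moments, one with the feature
and one without, defeat all tests together, and such a pair has a closed form that can be checked
in a few lines. This note contains:
\begin{enumerate}
\item \textbf{A self-contained proof of the scale law} (\S\ref{sec:law}). Lemma~\ref{lem:cos} and
Theorem~\ref{thm:scale} are the whole argument.
\item \textbf{A short proof of the bound for $b$ spheres} (\S\ref{sec:law},
Theorem~\ref{thm:count}), by averaging over a regular polygon.
\item \textbf{The exact range of the law} (\S\ref{sec:scope}). The constant $1/(2\varepsilon)$ is
valid for all $f$ precisely when $\varepsilon\le0.9575\ldots$, while $1/\artanh\varepsilon$ is
always valid and cannot be increased.
\end{enumerate}

\section{Setup and related work}\label{sec:setup}
\textbf{Features.} Fix $d\ge1$ and $\varepsilon,f\in(0,1)$. Divide the unit ball of $\mathbb{R}^d$
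into
\[
D=\{x:\lVert x\rVert<\varepsilon\},\qquad A=\{x:\varepsilon\le\lVert x\rVert\le1\}.
\]
A \emph{feature} is a probability measure $\varphi$ on $D$, and a \emph{background} is a
probability measure on $A$. The feature is present in $\mu=f\varphi+(1-f)\alpha$ and absent from
$\nu$, where $\alpha$ and $\nu$ are backgrounds. Allowing backgrounds on a larger set, such as
$[-1,1]^d\setminus D$, preserves all the lower bounds below.

\textbf{Tests.} The claim that degree $N$ distinguishes mass $f$ from mass $0$ has two readings.
\begin{itemize}
\item \emph{Contrast.} Some nonzero polynomial $p$ of degree $\le N$ has contrast
$\sup_D|p|/\max_A|p|$ at least $1/f$. This is the criterion behind the derivation in
\citep{kaleche}.
\item \emph{Certification.} For some feature $\varphi$, the moments of degree $\le N$ tell every
such $\mu$ from every such $\nu$. Any decision rule based on these moments is allowed.
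\end{itemize}
We write $N^*(\varepsilon,f)$ for the least such $N$. Everything we prove about it holds under both
readings.

\textbf{Related work.} The largest contrast is classical. It comes from Chebyshev's extremal
theorem \citep{rivlin} and is attained by Akhiezer's polynomial for two symmetric intervals; see
\citet{eichinger}. The shortest earlier route we know to its exponential rate is that of
\citet{bernstein}, who makes the Joukowski substitution and applies the maximum modulus principle.

On the side of distributions, the closest work is by \citet{wuyang}. They obtain moment-matched
laws with different masses at $0$ from linear programming duality and the best polynomial
approximation of $1/u$. We take from them the idea of weighting by $1/u$ and putting the leftover
mass at the origin. Explicit discrete pairs have been built on Chebyshev roots \citep{canonne} and,
for an atom of constant mass, on quadratically spaced nodes \citep{kou}; both require estimates of
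the weights. Preserving moments by an oscillating factor is an idea of \citet{stieltjes}.

The identity in Lemma~\ref{lem:cos} is also classical in substance: it is Poisson's formula for
Bernstein's auxiliary polynomial. Our contribution is the route. We check the identity directly and
read it as a reweighting of a probability measure, after which none of the theorems above is needed.

\section{The scale law from a single cosine}\label{sec:law}
We parametrise the radius by an angle $\theta\in[0,2\pi)$:
\[
r=\frac{1-\varepsilon}{1+\varepsilon}=e^{-2\artanh\varepsilon},\qquad
R=\frac{|1-re^{i\theta}|}{1+r}\in[\varepsilon,1].
\]
Note that $R^2$ is an affine function of $\cos\theta$. Summing the geometric series gives the
Poisson kernel
\begin{equation}\label{eq:w}
w(\theta)=\sum_{k\in\mathbb{Z}}r^{|k|}e^{ik\theta}
=\frac{1-r^2}{|1-re^{i\theta}|^2}=\frac{\varepsilon}{R^2}.
\end{equation}
It is positive with constant term $1$, so we may draw $\theta$ with density $w/2\pi$.

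\begin{lemma}[a cosine reads off the value at zero]\label{lem:cos}
For every $n\ge0$ and every polynomial $q$ of degree $\le n$,
\[
E[q(R^2)\cos n\theta]=r^n\,q(0).
\]
\end{lemma}

\begin{proof}
The series in \eqref{eq:w} gives $E[\cos n\theta]=r^n$. For $1\le k\le n$, the function
$R^{2k}w=\varepsilon R^{2(k-1)}$ is a trigonometric polynomial of degree less than $n$. It is
therefore orthogonal to $\cos n\theta$, which says that $E[R^{2k}\cos n\theta]=0$.
\end{proof}

The lemma already hides a point mass. Let $\nu$ be the law of $\pm R$ with a fair sign, and
reweight it by $1-\cos n\theta\ge0$. The moments of degrees $1,\dots,2n+1$ do not move, while the
total mass drops by $r^n$. Placing that mass at the origin gives a probability measure with the
same moments as $\nu$ up to degree $2n+1$. To hide an arbitrary feature we bias the sign.

\begin{theorem}[scale law; all dimensions, all features]\label{thm:scale}
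Let $N\ge0$ and $n=\lfloor N/2\rfloor$.
\begin{enumerate}
\item[(a)] Every nonzero polynomial of degree $\le N$ has contrast at most $r^{-n}$.
\item[(b)] If $f\le r^n$, then for every feature $\varphi$ there are backgrounds $\alpha,\nu$ such
that $f\varphi+(1-f)\alpha$ and $\nu$ have the same moments of degree $\le N$.
\end{enumerate}
Hence $N^*(\varepsilon,f)\ge\log(1/f)/\artanh\varepsilon$. In particular,
\begin{equation}\label{eq:law}
\boxed{\;N^*(\varepsilon,f)\;\ge\;\frac{\log(1/f)}{2\varepsilon}\;}
\end{equation}
for $\varepsilon\le\varepsilon_0$, where $\varepsilon_0=0.9575\ldots$ is the positive root of
$\artanh\varepsilon=2\varepsilon$.
\end{theorem}

\begin{proof}
Write a point $y\in D$ as $sv$, with $s=\lVert y\rVert$ and $v$ a unit vector (a fixed one if
$y=0$). Put
\[
S=\sqrt{s^2+(1-s^2)R^2},\qquad\text{so that}\qquad\max(s,R)\le S\le1.
\]
Given $\theta$, let $Z=\pm S$ with probabilities $(1\pm s/S)/2$, and set $X=Zv\in A$. Then
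\[
E[Z^{2k}\mid\theta]=S^{2k},\qquad E[Z^{2k+1}\mid\theta]=s\,S^{2k}.
\]
So for $j\le N$, $E[Z^j\mid\theta]$ is a polynomial in $R^2$ of degree $\le n$ with constant term
$s^j$, and Lemma~\ref{lem:cos} gives $E[Z^j\cos n\theta]=r^ns^j$. Expanding $p(Zv)$ in powers of
$Z$, we obtain
\begin{equation}\label{eq:key}
E[p(X)\cos n\theta]=r^n\,p(y)\qquad(\deg p\le N).
\end{equation}
Taking absolute values proves (a).

For (b), draw $y$ from $\varphi$ independently of $\theta$, and let $\nu$ be the law of $X$. The
weight $W=1-fr^{-n}\cos n\theta$ is nonnegative with mean $1-f$, so
$\alpha(B)=E[W\mathbf{1}_{X\in B}]/(1-f)$ defines a background. By \eqref{eq:key},
\[
(1-f)\int p\,d\alpha=E[Wp(X)]=\int p\,d\nu-f\int p\,d\varphi\qquad(\deg p\le N),
\]
which is (b).

Under either reading, success at degree $N$ thus forces $f\ge r^n\ge e^{-N\artanh\varepsilon}$.
Finally, $\artanh\varepsilon\le2\varepsilon$ on $[0,\varepsilon_0]$ by convexity.
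\end{proof}

\begin{remark}[the Chebyshev constant]
The law does not need the exact extremal constant, but the same proof gives it. For $n\ge1$, draw
$\theta$ from the $2n$ angles $j\pi/n$, $0\le j<2n$, with probabilities proportional to $w$. The
uniform average of $e^{im\theta}$ over these angles is $1$ if $2n\mid m$ and $0$ otherwise. For
$1\le k\le n$ the frequencies of $R^{2k}w\cos n\theta$ satisfy $0<|m|<2n$, so its average is still
zero. By \eqref{eq:w},
\[
E[\cos n\theta]=\frac{\sum_{m\text{ odd}}r^{n|m|}}{\sum_{m\text{ even}}r^{n|m|}}
=\frac{2}{r^n+r^{-n}}=\frac1{T_n(\kappa)},\qquad
\kappa=\frac{1+\varepsilon^2}{1-\varepsilon^2}=\frac{r+r^{-1}}2,
\]
where $T_n$ is the Chebyshev polynomial. Thus \eqref{eq:key} holds with $1/T_n(\kappa)$ in place of
$r^n$, and the contrast is at most $T_{\lfloor N/2\rfloor}(\kappa)$. This contains the bound
$T_N(\kappa)$ quoted in \citep{kaleche}; halving the index accounts for our factor of two. In this
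discrete form the lemma is the barycentric interpolation formula at Chebyshev points
\citep{salzer,berrut}.
\end{remark}

The second lower bound of \citep[Theorem~1]{kaleche} concerns the number of holes, and is proved
there by rotational averaging and Gauss quadrature. With an angle as parameter, it too reduces to
orthogonality.

\begin{theorem}[$b$ spheres against a ball]\label{thm:count}
Let $b\ge1$ and $d\ge2$. There are probability measures $\mu_b$ and $\nu$ on $\mathbb{R}^d$ with the
same moments of degree $\le4b-1$, whose supports are $b$ concentric spheres and the closed unit ball.
Thus $\beta_{d-1}(\supp\mu_b)=b$ and $\beta_{d-1}(\supp\nu)=0$, and separating the two requires
degree at least $4b$.
\end{theorem}

\begin{proof}
Let $U$ be uniform on $S^{d-1}$ and let $t$ be an independent angle. Take $\nu$ to be the law of
$U\cos t$ for $t$ uniform on $[0,2\pi)$, and $\mu_b$ its law for $t$ uniform on the $4b$ angles
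$(2j+1)\pi/(4b)$, $0\le j<4b$. In both cases $E[e^{imt}]=0$ for $0<|m|<4b$. If $\deg p<4b$, then
$p(U\cos t)$ is a trigonometric polynomial in $t$ of degree less than $4b$, so its two means agree.
The radius $|\cos t|$ fills $[0,1]$ in the first case. In the second it takes exactly the $b$
positive values $\cos\frac{(2j+1)\pi}{4b}$, $0\le j<b$.
\end{proof}

These angles give the classical Gauss--Chebyshev rule. Choosing the radial law to suit them removes
the need to prove that nodes exist and that weights are positive. The gain from degree $4b-2$ to
$4b-1$ is only parity, and holds for the measures of \citep{kaleche} as well.

\section{The law is false beyond $\varepsilon_0$ (exact scope)}\label{sec:scope}
The law is stated in \citep{kaleche} with no range for $\varepsilon$, after the small-$\varepsilon$
approximation $T_N(\kappa)\approx e^{2N\varepsilon}$. Akhiezer's polynomial shows that the range in
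Theorem~\ref{thm:scale} is the largest possible.

\begin{observation}[sharpness]
For all $\varepsilon,f\in(0,1)$,
\[
\frac{\log(1/f)}{\artanh\varepsilon}\;\le\;N^*(\varepsilon,f)\;<\;
\frac{\log(4/f)}{\artanh\varepsilon}+2 .
\]
Consequently, for each $\varepsilon>\varepsilon_0$, inequality \eqref{eq:law} fails when $f$ is
small enough.
\end{observation}

\begin{proof}
Only the upper bound remains. Let $n=\lceil\log(4/f)/(2\artanh\varepsilon)\rceil$ and
\[
p(x)=T_n\Big(\frac{1+\varepsilon^2-2\lVert x\rVert^2}{1-\varepsilon^2}\Big).
\]
Then $\deg p=2n$, $|p|\le1$ on $A$, and $p(0)\ge r^{-n}/2\ge2/f$, so the contrast exceeds $1/f$.
For $\varphi=\delta_0$ and any backgrounds we have
$\int p\,d\mu\ge2-(1-f)>1\ge\int p\,d\nu$, so $p$ also certifies this feature.
\end{proof}

\section{Discussion and limitations}
\textbf{What has been removed.} The table lists what each route rests on and what it delivers.

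\begin{center}\small
\begin{tabular}{lp{0.45\textwidth}l}
\toprule
route & rests on & delivers\\
\midrule
extremal \citep{kaleche,rivlin} & equioscillation of $T_n$; a zero count or Lagrange interpolation;
growth of $T_n$ off $[-1,1]$ & contrast bound\\
complex \citep{bernstein} & Joukowski substitution; maximum modulus principle & contrast bound\\
dual \citep{wuyang} & linear programming duality; best approximation of $1/u$ & matched laws\\
this note & geometric series; orthogonality of cosines & both\\
\bottomrule
\end{tabular}
\end{center}

Once the maximum principle is granted, Bernstein's proof of the one-variable inequality is about as
brief as Lemma~\ref{lem:cos}. The lemma needs no such theorem, and it is an identity. The
indistinguishable distributions can therefore be read from it, whereas passing from a contrast
bound to such distributions takes a further separation argument.

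\textbf{Position of the feature.} The ball $D$ is centred, which is the geometry behind the
constant $\kappa$ in \citep{kaleche}. By translation and dilation, Theorem~\ref{thm:scale} applies
with $\varepsilon/L$ in place of $\varepsilon$ whenever the centre lies at distance $L>\varepsilon$
from the boundary of the domain. At an endpoint of an interval the rate is different
\citep{eichinger}.

\textbf{What is not treated.} The backgrounds are chosen adversarially, and a particular pair of
distributions may be much easier to separate. We do not revisit the conditional upper bound, the
bandwidth rule or the experiments of \citep{kaleche}.

\section{Conclusion}
Under the weight $\varepsilon/R^2$, the function $\cos n\theta$ is orthogonal to
$R^2,\dots,R^{2n}$ and has mean $\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^n$. That much mass
can therefore be moved into a ball of radius $\varepsilon$ with no trace in the moments up to degree
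$2n+1$. The scale law follows by taking logarithms.

\end{document}
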